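# Stripping the Discount Curve by Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of the theorem of Filipović, Pelger, and Ye that expresses their discount curve estimator as a kernel ridge regression with a closed-form kernel. Whenever their smoothness measure involves second derivatives, it is a perfect square up to a term at the origin. The kernel is then read off from a Taylor formula, and a second completion of the square solves the estimation problem. The proof covers all five cases of the theorem, and exact pricing constraints under the original invertibility condition. As in the original, curves are required to flatten at infinity when only curvature is penalized. We use only one-variable calculus and linear algebra.

**Keywords:** yield curve estimation, kernel ridge regression, reproducing kernel, splines in tension

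**JEL classification:** C14, E43, G12

## 1 Introduction

A discount curve has to be recovered from finitely many noisy bond prices. Filipović, Pelger, and Ye (2023), henceforth FPY, do so by minimizing squared pricing errors plus an exponentially weighted penalty on the first two derivatives of the curve. Their main result, Theorem 2, solves this infinite-dimensional problem by a kernel ridge regression (KR) and gives the kernel explicitly in five parameter regimes. The estimator has since been applied and extended, see Camenzind and Filipović (2024, 2026) and Celary, Eksi-Altay, Filipović, and Krühner (2026).

We prove this theorem from one identity. Unless the penalty involves first derivatives only, in which case the kernel is immediate, it is proportional to

$$
\ell\,h'(0)^2+\int_0^\infty (h''+\ell h')^2\,\mathrm e^{\alpha t}\,dt
$$

for a suitable constant $\ell>0$. The quantities $h'(0)$ and $h''+\ell h'$ can be prescribed freely, and $h(y)$ is an explicit linear function of them. The coefficients of that linear function give the kernel.

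The only earlier proof of all five cases that we know is that of FPY.[^1] It characterizes the kernel by a second-order boundary value problem (their Lemma 3), which requires a density theorem proved with smooth cutoffs (Lemma 4). The boundary value problem is solved by variation of constants and the solution is integrated (Lemma 6). The unweighted kernels are obtained by a limit and a further verification (Lemma 7). Finally, a minimizer is produced by an existence theorem for convex functions on Hilbert spaces, and identified by an orthogonality argument and Lagrange multipliers (Theorem A.1). Our proof needs none of these steps. It also never uses completeness of the function space.

The tools we use come from two strands of the literature. The first is variational. Adding an exact derivative to turn an integrand into a square is Legendre's device, see Gelfand and Fomin (1963). Kernels for norms made of initial values and the square of a differential operator are classical in spline theory, see de Boor and Lynch (1966) and Kimeldorf and Wahba (1971). Chen (2017) obtains an exponentially weighted norm of this type in system identification. Our last step, which verifies optimality by expanding a square, is standard and goes back in spirit to Holladay (1957). The second strand concerns the Smith–Wilson method, which corresponds to the unweighted penalty. Viehmann (2019) treats its variational form with exact and inexact prices. Lagerås and Lindholm (2016) show that its kernel is, up to scaling, the covariance of an integrated Ornstein–Uhlenbeck process. Their computation is the closest precursor of our kernel formula, although it does not identify the associated norm.

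Our contribution is to recognize that the weighted FPY penalty on the half-line has this classical form, and to derive the theorem from that fact. This includes the pure curvature penalty that FPY use empirically, for which the boundary condition at infinity turns into the term at the origin.

Section 2 states the problem and the results, and Section 3 concludes. The complete proof is in Appendices A.1–A.3.

[^1]: All numbered references to FPY are to the version of March 10, 2023.

## 2 Estimating the Discount Curve

We first set up the problem and rewrite the penalty. We then state the solution and comment on its boundary cases and its Bayesian reading.

### 2.1 Estimation Problem

Fix $\alpha\ge0$ and $\delta\in[0,1]$ with $(\alpha,\delta)\neq(0,0)$. Call $h:[0,\infty)\to\mathbb R$ *admissible* if $h(0)=0$, $h$ is locally absolutely continuous, and, when $\delta<1$, so is $h'$. Write

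$$
\langle f,h\rangle=\int_0^\infty\big(\delta f'h'+(1-\delta)f''h''\big)\,\mathrm e^{\alpha t}\,dt,\qquad \|h\|^2=\langle h,h\rangle,
$$

where the second derivatives are omitted if $\delta=1$. Let $\mathcal H$ be the vector space of admissible $h$ with $\|h\|<\infty$ and, if $\delta=0$, with $h'(t)\to0$ as $t\to\infty$. The candidate discount curves form the set $\mathcal G=1+\mathcal H$. These are the spaces of FPY, as defined in their equations (34)–(36).[^2]

The data are cash flow dates $0<x_1<\dots<x_N<\infty$, an $M\times N$ cash flow matrix $C$ with rows $C_i$, and prices $P\in\mathbb R^M$. We write $g(\boldsymbol x)=(g(x_1),\dots,g(x_N))^\top$. Given $\lambda>0$ and weights $\omega_i\in(0,\infty]$, let $\mathcal I_0=\{i:\omega_i<\infty\}$ and $\mathcal I_1=\{i:\omega_i=\infty\}$. The problem is to minimize

$$
J(g)=\sum_{i\in\mathcal I_0}\omega_i\big(P_i-C_i\,g(\boldsymbol x)\big)^2+\lambda\|g-1\|^2 \tag{1}
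$$

over all $g\in\mathcal G$ that satisfy $C_i\,g(\boldsymbol x)=P_i$ for $i\in\mathcal I_1$. We call such $g$ *feasible*.

For $\delta<1$, define

$$
D=\alpha^2+\frac{4\delta}{1-\delta},\qquad \ell=\frac{\alpha+\sqrt D}{2},\qquad Lh=h''+\ell h'.
$$

Then $\ell>0$ and

$$
(1-\delta)\,\ell\,(\ell-\alpha)=\delta. \tag{2}
$$

**Theorem 1 (Perfect square)**
*Let $\delta<1$ and $(\alpha,\delta)\ne(0,0)$. An admissible function $h$ lies in $\mathcal H$ if and only if $\int_0^\infty (Lh)^2\mathrm e^{\alpha t}dt<\infty$. In that case*

$$
\|h\|^2=(1-\delta)\Big(\ell\,h'(0)^2+\int_0^\infty (Lh)^2\,\mathrm e^{\alpha t}\,dt\Big). \tag{3}
$$

[^2]: FPY also impose $h'(\infty)=0$ for $0<\delta<1$, and note that it holds automatically there. This can be seen from (7) below, which together with (3) gives $h'(T)^2\mathrm e^{\alpha T}\to0$.

### 2.2 General Solution

The next statement is Theorem 2 of FPY, including the infinite weights allowed by their Theorem A.1. Let $\boldsymbol K_{ij}=k(x_i,x_j)$ for the kernel $k$ given below, and let $\Lambda=\operatorname{diag}(\lambda/\omega_1,\dots,\lambda/\omega_M)$ with $\lambda/\infty=0$. Let $C_{\mathcal I_1}$ consist of the rows $C_i$ with $i\in\mathcal I_1$, and let $\mathbf 1$ be the vector of ones.

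**Theorem 2 (KR solution; Filipović, Pelger, and Ye)**
*Let $(\alpha,\delta)\neq(0,0)$. If some weights are infinite, assume that $C_{\mathcal I_1}\boldsymbol KC_{\mathcal I_1}^\top$ is invertible. Then $C\boldsymbol KC^\top+\Lambda$ is invertible, and problem (1) has the unique solution*

$$
\hat g(x)=1+\sum_{j=1}^N k(x,x_j)\beta_j,\qquad \beta=C^\top(C\boldsymbol KC^\top+\Lambda)^{-1}(P-C\mathbf 1). \tag{4}
$$

*Here $k$ is the symmetric function given for $0\le x\le y$ as follows.*

*(i) For $\alpha=0$ and $0<\delta<1$, with $\rho=\sqrt{\delta/(1-\delta)}$,*

$$
k(x,y)=\frac x\delta+\frac1{2\delta\rho}\big(\mathrm e^{-\rho(x+y)}-\mathrm e^{\rho x-\rho y}\big).
$$

*(ii) For $\alpha=0$ and $\delta=1$, $\;k(x,y)=x$.*

*(iii) For $\alpha>0$ and $\delta=0$,*

$$
k(x,y)=\frac2{\alpha^3}\big(1-\mathrm e^{-\alpha x}\big)-\frac x{\alpha^2}\big(\mathrm e^{-\alpha x}+\mathrm e^{-\alpha y}\big).
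$$

*(iv) For $\alpha>0$ and $0<\delta<1$, with $\ell_1=(\alpha-\sqrt D)/2$ and $\ell_2=(\alpha+\sqrt D)/2$,*

$$
k(x,y)=-\frac{\alpha}{\delta\ell_2^2}\big(1-\mathrm e^{-\ell_2x}-\mathrm e^{-\ell_2y}\big)+\frac{1-\mathrm e^{-\alpha x}}{\alpha\delta}+\frac1{\delta\sqrt D}\Big(\frac{\ell_1^2}{\ell_2^2}\,\mathrm e^{-\ell_2(x+y)}-\mathrm e^{-\ell_1x-\ell_2y}\Big).
$$

*(v) For $\alpha>0$ and $\delta=1$, $\;k(x,y)=(1-\mathrm e^{-\alpha x})/\alpha$.*

The proof shows that the five expressions come from two. Write $x\wedge y=\min\{x,y\}$. For $\delta=1$,

$$
k(x,y)=\int_0^{x\wedge y}\mathrm e^{-\alpha t}\,dt. \tag{5}
$$

For $\delta<1$, with $B(x)=(1-\mathrm e^{-\ell x})/\ell$,

$$
k(x,y)=\frac1{1-\delta}\Big(\frac{B(x)B(y)}{\ell}+\int_0^{x\wedge y}B(x-t)B(y-t)\,\mathrm e^{-\alpha t}\,dt\Big). \tag{6}
$$

### 2.3 Boundary Cases

The two restrictions inherited from FPY cannot be dropped.

First, the condition $h'(\infty)=0$ for $\delta=0$, which FPY state in their appendix, is needed. Take a single zero-coupon bond with face value one, price $P_1\ne1$ and finite weight. Without the condition, the line $g(x)=1+(P_1-1)x/x_1$ would be allowed and would give $J(g)=0<J(\hat g)$.

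Second, no reproducing kernel exists for $(\alpha,\delta)=(0,0)$. The functions $h_n(x)=\int_0^x(1-t/n)^+dt$ satisfy $\|h_n\|^2=1/n$, while $h_n(y)\to y$. Hence evaluation at $y>0$ is unbounded.

For $\alpha>0$, FPY also allow the last cash flow date to be infinite. Appendix A.4 shows that our proof covers this extension.

### 2.4 Bayesian Perspective

For $\delta<1$, formula (6) identifies the Gaussian prior behind the estimator. Let $W$ be a Brownian motion, let $\sigma^2=1/(1-\delta)$, and let

$$
dX_t=-\ell X_t\,dt+\sigma\,\mathrm e^{-\alpha t/2}\,dW_t,
$$

with $X_0\sim\mathcal N(0,\sigma^2/\ell)$ independent of $W$. Then

$$
\int_0^xX_t\,dt=B(x)X_0+\sigma\int_0^xB(x-t)\,\mathrm e^{-\alpha t/2}\,dW_t,
$$

and by the Itô isometry this process has covariance (6). Thus the prior slope of the curve is an Ornstein–Uhlenbeck process whose volatility decays at rate $\alpha/2$. For $\alpha=0$ this is, up to scale, the process of Lagerås and Lindholm (2016). The proof does not use this interpretation.

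## 3 Conclusion

The KR theorem follows from completing a square twice. The first square rewrites the penalty in coordinates in which the kernel can be read off. The second shows that the proposed curve has a smaller objective than every other feasible curve. A by-product is the single formula (6), which contains the weighted and unweighted tension kernels and the pure curvature kernel.

## A Theory

This appendix contains the proofs. They use no result from the references.

### A.1 Proof of Theorem 1

Let $b(t)=h'(t)^2\mathrm e^{\alpha t}$. Expanding the square and using (2) gives, almost everywhere,

$$
\big(\delta h'^2+(1-\delta)h''^2\big)\mathrm e^{\alpha t}+(1-\delta)\,\ell\,b'=(1-\delta)(Lh)^2\mathrm e^{\alpha t}.
$$

Integrating over $[0,T]$, we obtain

$$
\int_0^T\big(\delta h'^2+(1-\delta)h''^2\big)\mathrm e^{\alpha t}dt+(1-\delta)\,\ell\,b(T)=(1-\delta)\Big(\ell\,h'(0)^2+\int_0^T(Lh)^2\mathrm e^{\alpha t}dt\Big). \tag{7}
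$$

Suppose the right side is bounded in $T$. Then $\|h\|<\infty$ and $b$ is bounded. If $\delta=0$, then $\alpha>0$, so boundedness of $b$ forces $h'(T)\to0$. Hence $h\in\mathcal H$.

Conversely, let $h\in\mathcal H$. Then $b(T)\to0$ along some sequence $T\to\infty$. For $\delta>0$ this holds because $b$ is integrable. For $\delta=0$ it holds because $h'(\infty)=0$ and the Cauchy–Schwarz inequality give

$$
b(T)=\mathrm e^{\alpha T}\Big(\int_T^\infty h''\,dt\Big)^2\le\frac1\alpha\int_T^\infty h''^2\,\mathrm e^{\alpha t}\,dt\to0 .
$$

Passing to the limit along this sequence in (7) proves (3), and with it the finiteness of the integral. $\square$

### A.2 The Reproducing Kernel

**Lemma 1**
*For every $y\ge0$ there is a function $k_y\in\mathcal H$ such that $\langle k_y,h\rangle=h(y)$ for all $h\in\mathcal H$. Its values $k(x,y)=k_y(x)$ are given by (5) if $\delta=1$ and by (6) if $\delta<1$.*

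*Proof.* For $\delta=1$, define $k_y$ by (5). Then $k_y'=1_{[0,y]}\mathrm e^{-\alpha t}$, so $k_y\in\mathcal H$ and $\langle k_y,h\rangle=\int_0^yh'\,dt=h(y)$.

Let $\delta<1$. Since $B'=1-\ell B$, the function $t\mapsto h(t)+B(y-t)h'(t)$ has derivative $B(y-t)Lh(t)$. Integrating over $[0,y]$ gives the Taylor formula

$$
h(y)=B(y)h'(0)+\int_0^yB(y-t)\,Lh(t)\,dt \tag{8}
$$

for every admissible $h$.

For any number $a$ and continuous function $v$, there is an admissible $f$ with $f'(0)=a$ and $Lf=v$, namely the one with $f'(x)=\mathrm e^{-\ell x}\big(a+\int_0^x\mathrm e^{\ell t}v(t)\,dt\big)$. We can therefore define an admissible $k_y$ by

$$
k_y'(0)=\frac{B(y)}{(1-\delta)\ell},\qquad Lk_y(t)=\frac{B(y-t)\,\mathrm e^{-\alpha t}}{1-\delta}\,1_{[0,y]}(t). \tag{9}
$$

Theorem 1 shows that $k_y\in\mathcal H$. Polarizing (3) gives, for $h\in\mathcal H$,

$$
\langle k_y,h\rangle=(1-\delta)\Big(\ell\,k_y'(0)h'(0)+\int_0^\infty Lk_y\,Lh\;\mathrm e^{\alpha t}dt\Big).
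$$

By (9), this is the right side of (8), so it equals $h(y)$. Finally, (8) applied to $k_y$ at the point $x$ is (6). $\square$

It remains to evaluate the integrals.

**Lemma 2**
*Formulas (5) and (6) agree with (i)–(v) in Theorem 2.*

*Proof.* Both formulas are symmetric, so let $x\le y$. Formula (5) gives (ii) and (v).

For $\delta=0$ we have $\ell=\alpha$. Multiplying out the integrand in (6) gives

$$
\alpha^2k(x,y)=\frac{(1-\mathrm e^{-\alpha x})(1-\mathrm e^{-\alpha y})}{\alpha}+\frac{(1-\mathrm e^{-\alpha x})(1+\mathrm e^{-\alpha y})}{\alpha}-x\big(\mathrm e^{-\alpha x}+\mathrm e^{-\alpha y}\big),
$$

which is (iii).

For $0<\delta<1$, let $F(t)=B(x-t)B(y-t)\mathrm e^{-\alpha t}$. The identities $B'=1-\ell B$ and $B(r+s)=B(r)+B(s)-\ell B(r)B(s)$ give

$$
(\ell-\alpha)F(t)=F'(t)+B(x+y-2t)\,\mathrm e^{-\alpha t}.
$$

By (2) and (6), $\delta k(x,y)=(\ell-\alpha)F(0)+\ell\int_0^x(\ell-\alpha)F\,dt$. Since $F(x)=0$, it follows that

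$$
\begin{aligned}
\delta k(x,y)&=-\alpha B(x)B(y)+\int_0^x\big(1-\mathrm e^{-\ell(x+y-2t)}\big)\mathrm e^{-\alpha t}\,dt\\
&=-\alpha B(x)B(y)+\int_0^x\mathrm e^{-\alpha t}\,dt+\frac{\mathrm e^{-\ell(x+y)}-\mathrm e^{(\ell-\alpha)x-\ell y}}{\sqrt D},
\end{aligned}
$$

where we used $2\ell-\alpha=\sqrt D$. For $\alpha=0$ we have $\ell=\rho$ and $\sqrt D=2\rho$, and this is (i). For $\alpha>0$ we have $\ell=\ell_2$ and $\ell-\alpha=-\ell_1$. After expanding $B(x)B(y)$, the coefficient of $\mathrm e^{-\ell_2(x+y)}$ is

$$
\frac1{\sqrt D}-\frac\alpha{\ell_2^2}=\frac{\ell_1^2}{\ell_2^2\sqrt D},
$$

because $\alpha\sqrt D=\ell_2^2-\ell_1^2$. The other terms are those of (iv). $\square$

### A.3 Proof of Theorem 2

By Lemmas 1 and 2, $\boldsymbol K_{ij}=\langle k_{x_i},k_{x_j}\rangle$, so $\boldsymbol K$ is positive semi-definite. Suppose $u^\top(C\boldsymbol KC^\top+\Lambda)u=0$. Then $u^\top\Lambda u=0$, so $u_i=0$ for $i\in\mathcal I_0$. Also $u^\top C\boldsymbol KC^\top u=0$, so the assumption on $C_{\mathcal I_1}$ gives $u=0$. Hence $C\boldsymbol KC^\top+\Lambda$ is invertible.

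Put $q=(C\boldsymbol KC^\top+\Lambda)^{-1}(P-C\mathbf 1)$, so that $\beta=C^\top q$. The curve $\hat g$ in (4) lies in $\mathcal G$, and its pricing errors are

$$
P-C\hat g(\boldsymbol x)=P-C\mathbf 1-C\boldsymbol KC^\top q=\Lambda q .
$$

They vanish on $\mathcal I_1$, so $\hat g$ is feasible.

Write any feasible curve as $\hat g+h$ with $h\in\mathcal H$, and let $z=Ch(\boldsymbol x)$. Then $z_i=0$ for $i\in\mathcal I_1$. Lemma 1 gives $\langle\hat g-1,h\rangle=\beta^\top h(\boldsymbol x)=q^\top z$. Therefore

$$
\begin{aligned}
J(\hat g+h)-J(\hat g)&=\sum_{i\in\mathcal I_0}\big(\omega_iz_i^2-2\lambda q_iz_i\big)+2\lambda q^\top z+\lambda\|h\|^2\\
&=\sum_{i\in\mathcal I_0}\omega_iz_i^2+\lambda\|h\|^2 .
\end{aligned}
$$

This is positive unless $\|h\|=0$, and then $h=0$ because $|h(y)|\le\|k_y\|\,\|h\|$ for every $y$. Hence $\hat g$ is the unique solution. $\square$

### A.4 Infinite Maturity

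Let $\alpha>0$ and $h\in\mathcal H$. If $\delta=1$, then $h'$ is integrable by the Cauchy–Schwarz inequality, so the limit $h(\infty)$ exists and the proof of Lemma 1 applies with $y=\infty$.

If $\delta<1$, then $Lh$ is integrable by Theorem 1 and the same inequality. As $0\le B\le1/\ell$, dominated convergence in (8) shows that $h(\infty)$ exists and that (8) holds for $y=\infty$ with $B(\infty)=1/\ell$. The function $k_\infty$ defined by (9) lies in $\mathcal H$ by Theorem 1, so Lemma 1 again holds for $y=\infty$.

In both cases $k(x,\infty)=\langle k_\infty,k_x\rangle=\lim_{y\to\infty}k(x,y)$ and $k(\infty,\infty)=\lim_{x\to\infty}k(x,\infty)$. With these values, the argument in Appendix A.3 proves Theorem 2 for $x_N=\infty$ without change.
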